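\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\let\cite\citep
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wel}{\mathrm{wel}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\expost}{\textit{ex post}}
\newcommand{\exante}{\textit{ex ante}}
\newcommand{\interim}{\textit{interim}}
\DeclareMathOperator*{\avg}{avg}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Worst-Case Optimal Dominant-Strategy Mechanisms\\ for Trading Networks}
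\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much welfare a trading network with $n$ firms and finitely many types can realize under dominant-strategy incentive compatibility, \interim{} individual rationality, and \exante{} weak budget balance. Under every prior, a Groves mechanism with a random fee secures a share of the optimal welfare that depends only on $n$ and on the size distribution of that welfare. We prove that this share cannot be improved in the worst case. For every $n\ge2$ and every size distribution with finite rational support, we construct a fully substitutable supply chain that nearly matches the distribution and in which no mechanism with the three properties does noticeably better. All values in the chain are independent, and they are identically distributed across products. In particular, no constant share can be guaranteed even between one additive seller and one unit-demand buyer with such values, although a Bayesian mechanism is almost efficient on the same instances. The instances have very many products, and profitable trade in them is rare.
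\end{abstract}

\section{Introduction}

A trading network creates value when its firms select the right set of bilateral trades \cite{hatfield2013}. Which set is right depends on valuations that only the firms know. An Independent Party (IP) that operates the network must therefore pay for this information, and it can pay only out of the value that the trades create.

\citet{osogami2022} formulate this problem with four requirements: dominant-strategy incentive compatibility (DSIC), Efficiency, individual rationality (IR), and weak budget balance (WBB). They show that the four conflict \expost{}. They then weaken IR to \interim{} and WBB to \exante{}, and they compute or learn a Groves mechanism that meets the weakened requirements. Such a mechanism need not exist, notably when types are independent \cite{myerson1983}. In that case some welfare has to be given up, and the designer needs to know how much, and with which mechanism.

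For Bayesian Nash incentive compatibility (BNIC), there has been rapid progress. Half of the optimal welfare is attainable in additive two-sided markets with downward-closed constraints and independent multidimensional types \cite{bergemann2026}. One might expect DSIC to lose only a further constant factor, at least when the values of different products are independent too. This is what happens to revenue in auctions \cite{yao2015,cai2016}, and to welfare when a unit-demand buyer faces sellers who own one product each \cite{bei2026}.

We show that this expectation fails in trading networks, and we determine what can be guaranteed instead. The answer is given by a simple mechanism. IP draws a fee at random, conducts the efficient trades if their total value reaches the fee, and uses the fee as the pivot term of the Groves payments. To tune this mechanism, IP needs the distribution of a single number, the optimal welfare. We prove that the worst-case guarantee does not improve if IP knows the entire prior, may use any randomized DSIC mechanism, and is promised that all values are independent.

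The reason lies in the competition among products. When there are many, the reports already contain unprofitable products at every price level, and a mechanism cannot notice a few more. The incentive constraints of the firms jointly force the allocation to satisfy a wave equation. By this equation, any dependence of a product's trading probability on how its value is \emph{split} among the firms survives when the added products are made profitable. But only one product can be used, so that dependence must be small. The probability is thus essentially a function of the \emph{total} value, as it is under a random fee.

\paragraph{Contributions}
We make three contributions, all for finite type spaces. First, we prove that Groves mechanisms with a fee are worst-case optimal among the DSIC, \interim{} IR, and \exante{} WBB mechanisms. This holds for every number $n\ge2$ of firms and every size distribution of welfare with finite rational support, where the worst case is over networks that match the distribution up to a vanishing error (Theorem~\ref{thm:main} and Corollary~\ref{cor:minimax}). The worst case is the same for arbitrary valuations with correlated priors as for fully substitutable supply chains with independent values. Second, we compute exactly the least value of this guarantee over size distributions on $[1,H]$. It is asymptotic to $e(n-1)H^{1-n}\ln H$ (Theorem~\ref{thm:range}). It follows that, with independent values and sufficiently many products, DSIC can lose almost all of the welfare and of IP's revenue while BNIC loses almost none (Corollary~\ref{cor:gap}). Third, we observe that for bounded welfare the fee can be learned, up to a small additive loss and deficit, from a sample whose size does not depend on the numbers of trades and types (Theorem~\ref{thm:learn}).

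\paragraph{Related Work}
For a single trade with independent types, \citet{deng2022} obtained the first constant share of the optimal welfare (gains from trade), and \citet{liu2026} showed that the best constant is $1/2$. In that setting BNIC and DSIC are equivalent \cite{gershkov2013}. \citet{bergemann2026} extend the constant $1/2$ to multidimensional markets under BNIC. \citet{rubinstein2026} obtain constant shares with offering mechanisms for one additive seller and XOS buyers with independent items. Using a reduction of \citet{cai2021}, \citet{bei2026} obtain $1/4$ under DSIC for a unit-demand buyer and single-product sellers with independent values. Our result shows that no DSIC guarantee of this kind survives the merger of those sellers into one firm.

Other negative results for DSIC require correlated types or a budget that balances at every profile \cite{blumrosen2021,dobzinski2024,babaioff2026}. We require neither. \citet{yenmez2026} determines the subsidy that full Efficiency needs \expost{} in buyer--seller networks. In auctions with independent additive values, BNIC can earn strictly more than DSIC \cite{yao2017,yin2026}, but only by a constant factor.

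Several of our ingredients are known. A Groves mechanism with a fixed fee is an affine maximizer, and \citet{tatur2005} proves an asymptotic optimality of fixed fees in large double auctions. Our rigidity lemma is in the spirit of \citet{roberts1979}, whose theorem concerns deterministic rules on an unrestricted domain and does not apply here. The use of several players' integrability conditions as an obstruction is familiar from \citet{jehiel2006}, and the wave equation is that of \citet{john1938}. Our prior is a lattice variant of the exponential example of \citet{blumrosen2016}. Our Bayesian mechanism uses the idea that rents concentrate when there are many products \cite{armstrong1999,jackson2007}.

\section{Trading networks}
\label{sec:model}

We use the model of \citet{osogami2022}. A trading network $\calT=(\calN,\Omega,\calV,q)$ has players $\calN=\{1,\dots,n\}$ with $n\ge2$, a finite set $\Omega$ of bilateral trades, a finite type space $\calV=\times_i\calV_i$, and a prior $q$ on $\calV$. A type of player $i$ is a function $v_i:2^\Omega\to\R$ with $v_i(\emptyset)=0$. The optimal welfare and its expectation, the first best, are
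\begin{align}
 W(v)\equiv\max_{\Phi\subseteq\Omega}\sum_{i\in\calN}v_i(\Phi)\ge0,
 \qquad \FB\equiv\E[W(v)].
\end{align}
We assume $\FB>0$ and let $\phi^\star(v)$ be a maximizer.

\subsection{Direct Mechanisms}

A mechanism $(\phi,\tau)$ maps the declared types $v$ to a possibly random set of trades $\phi(v)$ and to a payment $\tau_i(v)\in\R$ from each player to IP. Payments between players can be absorbed into $\tau$ \cite[Theorem~1]{osogami2022}. Players are risk neutral, and $v_i(\phi(v))$ denotes the expectation over the lottery. A truthful player has utility $u_i(v)\equiv v_i(\phi(v))-\tau_i(v)$. We measure the welfare and the revenue of IP as shares of the first best:
\begin{align}
 \wel\equiv\frac{\E\big[\sum_i v_i(\phi(v))\big]}{\FB},
 \qquad
 \rev\equiv\frac{\E\big[\sum_i\tau_i(v)\big]}{\FB}
 =\wel-\frac{\sum_i\E[u_i(v)]}{\FB}.
 \label{eq:shares}
\end{align}

\subsection{Desirable Properties}

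A mechanism is DSIC if
\begin{align}
 u_i(v)\ge v_i(\phi(v_i',v_{-i}))-\tau_i(v_i',v_{-i}),
 \quad\forall i\in\calN,\ v\in\calV,\ v_i'\in\calV_i.
\end{align}
It is BNIC if this inequality holds in expectation given $v_i$. It is \expost{} IR if $u_i\ge0$ everywhere, \interim{} IR if $\E[u_i(v)\mid v_i]\ge0$ for every type of every player, and \exante{} WBB if $\rev\ge0$. We write $\OPT(\calT)$ for the supremum of $\wel$ over the DSIC, \interim{} IR, and \exante{} WBB mechanisms for $\calT$. These mechanisms may depend on $q$ in any way.

We will compare networks by the share of the first best that comes from opportunities of each size. Formally,
\begin{definition}
The size distribution of $\calT$ is the probability distribution $\mu_\calT(w)\equiv w\Pr(W=w)/\FB$ on $w>0$.
\end{definition}
It carries the same information as the distribution of $W$ given $W>0$.

\section{Introducing a Fee}
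\label{sec:fee}

We call a nondecreasing function $Y:[0,\infty)\to[0,1]$ a \emph{fee rule}. The associated mechanism conducts $\phi^\star(v)$ with probability $Y(W(v))$, conducts no trade otherwise, and charges
\begin{align}
 \tau_i(v)=Y(W(v))\,v_i(\phi^\star(v))-\int_0^{W(v)}Y(s)\,ds.
\end{align}
A fixed fee $s$ corresponds to the indicator of $[s,\infty)$. In that case nothing happens if $W(v)<s$, and otherwise player $i$ makes the Groves payment $s-\sum_{j\ne i}v_j(\phi^\star(v))$. The fee $\infty$ corresponds to $Y\equiv0$. For a finitely supported distribution $\mu$ on $(0,\infty)$, let
\begin{align}
 A_\mu(Y)&\equiv\sum_w\mu(w)\,Y(w),
 \qquad
 B_\mu(Y)\equiv\sum_w\mu(w)\Big(Y(w)-\frac nw\int_0^wY(s)\,ds\Big),\\
 \Val_n(\mu)&\equiv\max\{A_\mu(Y): Y\text{ is a fee rule with }B_\mu(Y)\ge0\}.
 \label{eq:val}
\end{align}
If we replace $Y$ by the smallest fee rule that agrees with it on the support of $\mu$, then $A_\mu$ is unchanged and $B_\mu$ does not decrease. Hence \eqref{eq:val} is a linear program over lotteries of fees in $\mathrm{supp}(\mu)\cup\{\infty\}$. It has a single constraint besides those of a lottery, so some optimal lottery uses at most two fees.

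\begin{theorem}
For every trading network $\calT$ and every fee rule $Y$, the associated mechanism is DSIC and \expost{} IR, with $\wel=A_{\mu_\calT}(Y)$ and $\rev=B_{\mu_\calT}(Y)$. In particular, $\OPT(\calT)\ge\Val_n(\mu_\calT)$.
\label{thm:fee}
\end{theorem}
\begin{proof}
A truthful player gets $\int_0^WY\ge0$, where $W=W(v)$. Suppose that player $i$ declares $v_i'$. Let $\Phi'=\phi^\star(v_i',v_{-i})$ and $W'=W(v_i',v_{-i})$. Its utility is
\begin{align*}
 Y(W')\big(v_i(\Phi')-v_i'(\Phi')\big)+\int_0^{W'}Y
 \le Y(W')(W-W')+\int_0^{W'}Y\le\int_0^WY,
\end{align*}
because $\sum_jv_j(\Phi')\le W$ and $Y$ is nondecreasing. At $v$, the welfare is $WY(W)$ and the revenue is $WY(W)-n\int_0^WY$. Taking expectations gives the two shares.
\end{proof}

\begin{example}
Let $n=2$, and let $W$ be $1$ or $4$ with equal probability, so that $\mu(1)=1/5$ and $\mu(4)=4/5$. The fee $1$ gives $(\wel,\rev)=(1,-1/5)$, and the fee $4$ gives $(4/5,4/5)$. Using the higher fee with probability $1/5$ balances the budget and attains $\Val_2(\mu)=24/25$.
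\end{example}

This mechanism looks wasteful. It leaves each of the $n$ players the entire excess of $W$ over the fee, even a player whose value IP could almost infer from the prior. We next show that, in the worst case, the waste cannot be avoided.

\section{Impossibility}
\label{sec:imposs}

Our hard instances are supply chains in which one of $m$ products is to be delivered from a producer to a final buyer. Formally,
\begin{definition}
An i.i.d.\ supply chain has, for each product $a\in\{1,\dots,m\}$ and each $i<n$, a trade in which player $i+1$ sells $a$ to player $i$. The type of player $i$ is given by numbers $\theta_i=(\theta_i^1,\dots,\theta_i^m)$ and a public constant $\Lambda>\max|\theta_i^a|$ as follows:
\begin{itemize}
\item The producer, player $n$, has value $\sum_a(\theta_n^a-\Lambda)$, summed over the products it sells.
\item The buyer, player $1$, has value $\max_a(\theta_1^a+\Lambda)$ over the products it buys, and $0$ if there are none.
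\item The value of an intermediary $1<i<n$ is a sum over products. Product $a$ contributes $\theta_i^a$ if it is bought and sold, $-2\Lambda$ if it is sold without being bought, and $0$ if it is not sold.
\end{itemize}
The $nm$ numbers $\theta_i^a$ are independent, each with a finitely supported distribution that depends only on $i$. The type space is the support of the prior.
\label{def:chain}
\end{definition}
These valuations are fully substitutable in the sense of \citet{hatfield2013}. The producer is additive, the buyer has unit demand, and an intermediary treats each product separately, with its input and output as complements.

The following is our main theorem.
\begin{theorem}
Let $n\ge2$ and $\varepsilon>0$, and let $\mu$ be a distribution on finitely many positive rationals. There is an i.i.d.\ supply chain $\calT$ with $n$ players such that
\begin{itemize}
\item[i)] $\|\mu_\calT-\mu\|_1\le\varepsilon$;
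\item[ii)] for every DSIC and \interim{} IR mechanism, there is a fee rule $Y$ with
\begin{align}
 \wel\le A_\mu(Y)+\varepsilon\quad\text{and}\quad\rev\le B_\mu(Y)+\varepsilon;
\end{align}
\item[iii)] some BNIC and \interim{} IR mechanism has $\wel\ge1-\varepsilon$ and $\rev\ge1-\varepsilon$.
\end{itemize}
\label{thm:main}
\end{theorem}

Until Section~\ref{sec:chain}, we work in a \emph{reduced model}, where IP selects at most one product and player $i$ values product $a$ at $\theta_i^a$. A profile is an $n\times m$ matrix $\theta$. Its row $\theta_i$ is the type of player $i$, and its column $\theta^a\in\R^n$ describes product $a$. We write $\sigma(\xi)\equiv\sum_i\xi_i$ for $\xi\in\R^n$, so that $W=\max_a\sigma(\theta^a)^+$. A mechanism is specified by the probabilities $x_a(\theta)\ge0$ of selecting each product, where $\sum_ax_a\le1$, and by the truthful utilities $u_i(\theta)$. It is DSIC iff
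\begin{align}
 u_i(\theta_i',\theta_{-i})\ge u_i(\theta)+(\theta_i'-\theta_i)\cdot x(\theta),
 \quad\forall i,\theta,\theta_i'.
 \label{eq:ic}
\end{align}

\subsection{The Prior}

After rescaling, we may assume that $\mu$ is supported in $(0,1]$. Let $f$ be the probability distribution proportional to $\mu(w)/w$, and let $\bar f$ be its mean. Thus $\mu(w)=wf(w)/\bar f$.

The construction and its analysis use five parameters, chosen in this order: a small $\delta\le1/(4n)$, a large integer $t$, a large integer $R$, a small mesh $h\le\delta$, and a large $Q$. We require that $1$ and the support of $\mu$ lie in $h\Z$. The constants in $O(\delta)$ depend only on $n$ and $\mu$. Those in $O(h)$ and $O(1/R)$ depend only on $n$, $\delta$, and $t$. All other asymptotic notation refers to $Q\to\infty$ with the remaining parameters fixed. Every estimate is uniform over mechanisms.

Each entry in row $i$ is the sum of an integer \emph{level} and an independent \emph{offset}:
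\begin{itemize}
\item The level is $k_i\in\{-R-1,\dots,R\}$ with probability $Q^{-k_i}/Z$, where $Z$ is the normalizing constant.
\item The offset of player $1$ is drawn from $f$ with probability $1-\delta$, and otherwise uniformly from $\{h,2h,\dots,1\}$.
\item The offset of any other player is $0$ with probability $1-\delta$, and otherwise uniform on $\{-1+h,\dots,-h,0\}$.
\end{itemize}
An entry determines its level, and every point of $h\Z\cap[-R,R]$ is a possible entry. A column $\xi$ with level vector $k\in\Z^n$ satisfies $\sigma(k)-n<\sigma(\xi)\le\sigma(k)+1$. We call the column \emph{idle} if $\sigma(k)<0$. Hence
\begin{align}
 \sigma(\xi)\le-n\ \Longrightarrow\ \xi\text{ is idle}\ \Longrightarrow\ \sigma(\xi)\le0.
 \label{eq:idle}
\end{align}
Let $\nu$ be the distribution of a column given that it is idle. Let $K$ be the set of level vectors with $\sigma(k)=0$, and let $\pi=|K|Z^{-n}$ be its probability. The number of products is
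\begin{align}
 m\equiv\lceil Q^{-1/2}/\pi\rceil.
\end{align}
Let $\calE_0$ be the event that all columns are idle. Let $\calE_1$ be the event that exactly one column is not idle and that its level vector is in $K$. Let $\calE_2$ be the remaining event.

Let $K^\circ\equiv\{k\in K:\|k\|_\infty\le R-2n-2\}$. We take $R$ so large that $|K^\circ|\ge(1-\delta)|K|$. Given $\calE_1$ and the index of the column that is not idle, the columns are independent and the idle ones have distribution $\nu$. The remaining column has total value at most $1$, and its level vector is uniform on $K$. Its distribution is therefore a mixture that gives weight at least $1-(n+1)\delta$ to the distribution of
\begin{align}
 k+we_1,\quad\text{where $k$ is uniform on $K^\circ$ and $w\sim f$ independently}.
 \label{eq:regular}
\end{align}
Here $e_i$ is the $i$-th unit vector of $\R^n$.

Under this prior, every idle column appears many times, while a profitable one is rare. Formally,
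\begin{lemma}
We have $m\pi=(1+o(1))Q^{-1/2}$ and $m\min_\xi\nu(\xi)=\Omega(Q^{1/2})$, where $\xi$ ranges over the idle columns. Also, $\Pr(\calE_1)=(1-o(1))m\pi$ and $\Pr(\calE_2)=o(m\pi)$. Finally, $\FB/(m\pi)=\bar f+O(\delta)+o(1)$, and the size distribution is within $O(\delta)+o(1)$ of $\mu$ in $\|\cdot\|_1$.
\label{lem:prior}
\end{lemma}
\begin{proof}
Since $Z\ge Q^{R+1}$, we have $\pi=O(1/Q)$, which gives the estimate of $m\pi$. A level vector $k$ has probability $Z^{-n}Q^{-\sigma(k)}$. Thus each idle column has probability at least $\pi Q(\delta h)^n/|K|$, which gives the bound on $\nu$, and the probability of $\sigma(k)>0$ is $O(\pi/Q)$. It follows that $\Pr(\calE_1)=m\pi(1-O(\pi))^{m-1}$ and $\Pr(\calE_2)=O(m\pi/Q+(m\pi)^2)$.

We have $W=0$ on $\calE_0$, and $W\le nR+1$ always. By \eqref{eq:regular},
\begin{align*}
 \sum_{w>0}\Big|\frac{w\Pr(W=w)}{m\pi}-wf(w)\Big|=O(\delta)+o(1).
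\end{align*}
Summing over $w$ and normalizing gives the last two claims.
\end{proof}

\subsection{Adding Idle Products}

Fix a DSIC and \interim{} IR mechanism. The prior is invariant under permutations of the products. Relabeling the products uniformly at random therefore preserves both properties and both shares, and we may assume that the mechanism treats the products symmetrically.

Let $V^2,\dots,V^m$ be independent columns with distribution $\nu$. We consider the mechanism as seen from one product and from $t$ products:
\begin{align}
 y(\xi)&\equiv\E\big[x_1(\xi,V^2,\dots,V^m)\big],\\
 X_a(\xi^1,\dots,\xi^t)&\equiv\E\big[x_a(\xi^1,\dots,\xi^t,V^{t+1},\dots,V^m)\big],\quad a=1,\dots,t.
\end{align}
Define $U_i$ from $u_i$ in the same way as $X_a$ from $x_a$. Then $X$ treats the $t$ products symmetrically, $X_a\ge0$, $\sum_aX_a\le1$, and $(X,U)$ satisfies \eqref{eq:ic}. By \eqref{eq:ic}, $y$ is nondecreasing in each coordinate.

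Fixing a few idle columns has almost no effect. Formally,
\begin{lemma}
We have $X_1(\xi^1,\dots,\xi^t)=y(\xi^1)+o(1)$, uniformly over all columns $\xi^1$ and all idle columns $\xi^2,\dots,\xi^t$.
\label{lem:insert}
\end{lemma}
\begin{proof}
Let $g$ be a symmetric function, with values in $[0,1]$, of $M$ independent columns with distribution $\nu$. Let $N_\xi$ be the number of these columns that equal $\xi$. By symmetry, the expectation of $g$ given that its first argument is $\xi$ equals $\E[gN_\xi]/(M\nu(\xi))$. Since $N_\xi$ is binomial, this differs from $\E[g]$ by at most
\begin{align*}
 \E\Big|\frac{N_\xi}{M\nu(\xi)}-1\Big|\le\frac1{\sqrt{M\nu(\xi)}}.
\end{align*}
The function $x_1$ is symmetric in columns $2,\dots,m$. We may thus replace $\xi^t,\xi^{t-1},\dots,\xi^2$ by $V^t,V^{t-1},\dots,V^2$ one at a time, each time with $M>m-t$. By Lemma~\ref{lem:prior}, the total error is $O(Q^{-1/4})$.
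\end{proof}

\subsection{Rigidity}

Extend $X$, $U$, and $y$ to real entries in $[-R,R]$ by rounding each entry down to $h\Z$. Fix a smooth probability density supported in $(-\delta,\delta)$. Let $\bar X$ and $\bar y$ be the convolutions of $X$ and $y$ with this density in every entry. We evaluate them only where all entries lie in $[-R+1,R-1]$. There, their derivatives up to order three are bounded by a constant that depends only on $\delta$. Let $\partial_{ia}$ denote the derivative in the entry of player $i$ and product $a$.

For each player, DSIC says that the allocation is a gradient in that player's row. Combining this for two players gives an approximate form of the ultrahyperbolic equation of \citet{john1938}. Formally,
\begin{lemma}
For all players $i,j$ and all $a\in\{2,\dots,t\}$,
\begin{align}
 \partial_{i1}\partial_{ja}\bar X_1=\partial_{j1}\partial_{ia}\bar X_1+O(h).
\end{align}
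\label{lem:john}
\end{lemma}
\begin{proof}
Let $D_{ib}$ be the forward difference quotient with step $h$ in entry $(i,b)$. Applying \eqref{eq:ic} in both directions gives
\begin{align}
 D_{ib}U_i=X_b+E_{ib},\quad\text{where }0\le E_{ib}\le hD_{ib}X_b.
 \label{eq:error}
\end{align}
Difference quotients commute, so
\begin{align*}
 D_{i1}D_{ja}X_1
 =D_{i1}D_{ja}(D_{j1}U_j-E_{j1})
 =D_{i1}D_{j1}X_a+D_{i1}D_{j1}E_{ja}-D_{i1}D_{ja}E_{j1}.
\end{align*}
The first term on the right is symmetric in $i$ and $j$. Hence $D_{i1}D_{ja}X_1-D_{j1}D_{ia}X_1$ is a signed sum of four second difference quotients of error terms.

After smoothing, each of the four has the form $\kappa*E_{lb}$ for some player $l$ and product $b$, where $\kappa$ is a second difference quotient of the smoothing kernel on $\R^{nt}$. The function $|\kappa|$ is Lipschitz and has bounded support, both uniformly in $h$. By \eqref{eq:error} and $0\le X_b\le1$,
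\begin{align*}
 |\kappa*E_{lb}|\le h\,|\kappa|*(D_{lb}X_b)=h\,(D_{lb}|\kappa|)*X_b=O(h).
\end{align*}
Finally, replacing the second difference quotients of $\bar X_1$ by derivatives costs $O(h)$.
\end{proof}

We now define the fee rule that will imitate the given mechanism. For $w\in[-1,1]$, let
\begin{align}
 Y(w)\equiv\avg_{k\in K^\circ}y(k+we_1),
 \label{eq:Y}
\end{align}
where $\avg$ denotes the uniform average, and let $Y(w)\equiv Y(1)$ for $w>1$. This function is nondecreasing and takes values in $[0,1]$.

The next lemma is the core of the proof. When any one player understates its value by $r$, the trade remains about as likely as if player $1$ had done so. The mechanism therefore cannot hold a player to a price, even though the prior shows that the values of players $2,\dots,n$ are nearly always integers. Formally,
\begin{lemma}
Given $\delta$, we can choose $t$, $R$, and $h$ so that, for all sufficiently large $Q$, all players $i$, and all $0\le r\le w\le1$,
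\begin{align}
 \avg_{k\in K^\circ}y(k+we_1-re_i)\ge Y(w-r-3n\delta)-\delta.
\end{align}
\label{lem:rigid}
\end{lemma}
\begin{proof}
Let $\Pi\equiv\{p\in\R^n:\sigma(p)=0,\ \|p\|_\infty\le R-2n-1\}$, equipped with $(n-1)$-dimensional volume. For $z\in[-2n,1]$, let
\begin{align*}
 F_z(\xi)\equiv\avg_{p^2,\dots,p^t\in\Pi}\bar X_1(\xi,\,p^2+ze_1,\,\dots,\,p^t+ze_1).
\end{align*}
This is the smoothed probability of selecting a product against $t-1$ rivals that have total value $z$, split at random. Symmetry and $\sum_a\bar X_a\le1$ give
\begin{align}
 F_z\ge0\quad\text{and}\quad\avg_{p\in\Pi}F_z(p+ze_1)\le1/t.
 \label{eq:capacity}
\end{align}
For $z=-2n$, every rival column that enters the convolution has total value at most $-2n+n\delta\le-n$, and it is idle by \eqref{eq:idle}. Lemma~\ref{lem:insert} thus gives
\begin{align}
 F_{-2n}=\bar y+o(1).
 \label{eq:start}
\end{align}

Let $s\in\R^n$ satisfy $\sigma(s)=0$ and $\|s\|_\infty\le3$. By Lemma~\ref{lem:john} with $j=1$,
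\begin{align*}
 \frac{\partial}{\partial z}\,s\cdot\nabla F_z(\xi)
 =\sum_{a=2}^t\avg_{p^2,\dots,p^t}\ \sum_{l\in\calN}s_l\,\partial_{l1}\partial_{1a}\bar X_1
 =\sum_{a=2}^t\avg_{p^2,\dots,p^t}\ \sum_{l\in\calN}s_l\,\partial_{la}\big(\partial_{11}\bar X_1\big)+O(h).
\end{align*}
The last inner sum is the derivative of the bounded function $\partial_{11}\bar X_1$ with respect to $p^a$ in the direction $s$, which is parallel to $\Pi$. By the divergence theorem, its average over $p^a\in\Pi$ is at most a constant times the ratio of the boundary measure of $\Pi$ to its volume. This ratio is $O(1/R)$, so the whole expression is $O(1/R)+O(h)$. Now integrate from $-2n$ to $z$ and along the segment from $\xi$ to $\xi+s$, where both points lie in $[-R+1,R-1]^n$. With \eqref{eq:start}, we get
\begin{align*}
 F_z(\xi+s)-F_z(\xi)=\bar y(\xi+s)-\bar y(\xi)+O(1/R)+O(h)+o(1).
\end{align*}
Since $F_z(\xi+s)\ge0$,
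\begin{align}
 \bar y(\xi+s)\ge\bar y(\xi)-F_z(\xi)-O(1/R)-O(h)-o(1).
 \label{eq:shift}
\end{align}

It remains to remove the smoothing. Put $z=w-r-n\delta$, and let $\one$ be the all-ones vector. For $k\in K^\circ$ and $d\in\R^n$ with $\sigma(d)=0$ and $\|d\|_\infty\le\delta$, let
\begin{align*}
 p=k+2\delta(\one-ne_1)+d,\qquad\xi=p+ze_1,\qquad\xi'=k+we_1-re_i-\delta\one.
\end{align*}
Then $p\in\Pi$, $\sigma(\xi)=\sigma(\xi')=z$, and $\|\xi'-\xi\|_\infty\le3$, so \eqref{eq:shift} applies with $s=\xi'-\xi$. Because $y$ is nondecreasing,
\begin{align*}
 \bar y(\xi')\le y(k+we_1-re_i)
 \quad\text{and}\quad
 \bar y(\xi)\ge y(\xi-\delta\one)\ge y\big(k+(w-r-3n\delta)e_1\big).
\end{align*}
As $d$ varies, the points $p$ for distinct $k$ form disjoint translates of one set. Both $|K^\circ|$ and the volume of $\Pi$ are of order $R^{n-1}$. For large $R$, these translates therefore cover at least a fraction $c>0$ of $\Pi$, where $c$ depends only on $n$ and $\delta$. By \eqref{eq:capacity}, the average of $F_z(\xi)$ over $k$ and $d$ is at most $1/(ct)$. Averaging \eqref{eq:shift} gives
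\begin{align*}
 \avg_{k\in K^\circ}y(k+we_1-re_i)\ge Y(w-r-3n\delta)-\frac1{ct}-O(1/R)-O(h)-o(1).
\end{align*}
We choose $t$, $R$, $h$, and $Q$ in turn so that each of the last four terms is at most $\delta/4$.
\end{proof}

\subsection{Welfare and Revenue}

We fix $t$, $R$, and $h$ as in Lemma~\ref{lem:rigid}. The lemma forces IP to leave every player almost the utility that it would get under the fee rule \eqref{eq:Y}. Formally,
\begin{lemma}
For all sufficiently large $Q$, we have $\wel\le A_\mu(Y)+O(\delta)$ and $\rev\le B_\mu(Y)+O(\delta)$.
\label{lem:account}
\end{lemma}
\begin{proof}
Idle products have nonpositive total value, and $\calE_2$ contributes at most $o(m\pi)$ to the expected welfare. By Lemma~\ref{lem:prior} and \eqref{eq:regular},
\begin{align}
 \frac1{m\pi}\E\Big[\sum_a\sigma(\theta^a)x_a(\theta)\Big]\le\sum_wf(w)\,wY(w)+O(\delta)+o(1).
 \label{eq:welfare}
\end{align}

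Let $\underline\theta_i$ be the type of player $i$ whose entries are all minimal, and let
\begin{align}
 \tilde u_i(\theta)\equiv u_i(\theta)-u_i(\underline\theta_i,\theta_{-i}).
 \label{eq:normalize}
\end{align}
Then $\tilde u_i$ also satisfies \eqref{eq:ic}, which implies $\tilde u_i\ge0$. Since types are independent, \interim{} IR at $\underline\theta_i$ gives $\E[u_i]\ge\E[\tilde u_i]$.

Suppose that the first column is $k+we_1$, as in \eqref{eq:regular}. Lower the entry of player $i$ in this column by $w$, in steps of $h$, and apply \eqref{eq:ic} at each step. Since $\tilde u_i\ge0$ at the last profile,
\begin{align*}
 \E\big[\tilde u_i(k+we_1,V^2,\dots,V^m)\big]
 \ge h\sum_{j=1}^{w/h}y(k+we_1-jhe_i)=\int_0^wy(k+we_1-re_i)\,dr.
\end{align*}
By Lemma~\ref{lem:rigid}, the average of the right-hand side over $k\in K^\circ$ is at least $\int_0^wY-(3n+1)\delta$. We use this bound on the part of $\calE_1$ described by \eqref{eq:regular}, and $\tilde u_i\ge0$ elsewhere. This gives
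\begin{align}
 \frac{\E[u_i]}{m\pi}\ge\sum_wf(w)\int_0^wY(s)\,ds-O(\delta)-o(1).
 \label{eq:rent}
\end{align}
Substitute \eqref{eq:welfare} and \eqref{eq:rent} into \eqref{eq:shares}. The claim follows from $\FB/(m\pi)=\bar f+O(\delta)+o(1)$ and $f(w)/\bar f=\mu(w)/w$.
\end{proof}

\subsection{A Bayesian Mechanism}

Under BNIC, IP can recover the players' rents by charging for entry, because most types expect nearly the same rent. Formally,
\begin{lemma}
For all sufficiently large $Q$, some BNIC and \interim{} IR mechanism has $\wel\ge1-O(\delta)$ and $\rev\ge1-O(\delta)$.
\label{lem:bayes}
\end{lemma}
\begin{proof}
Let $S_i\equiv\sum_a\E[\sigma(\theta^a)^+\mid\theta_i^a]$. Its mean $\bar S=m\,\E[\sigma(\theta^1)^+]$ is at least $\FB$, and both $\bar S$ and $\FB$ are of order $Q^{-1/2}$. A column has positive total value only if some player other than $i$ has a level above $-R-1$, which has probability $O(1/Q)$. Hence $S_i$ is a sum of independent nonnegative terms, each of size $O(1/Q)$. Call $\theta_i$ \emph{typical} if $|S_i-\bar S|\le\delta\bar S$. By the Chernoff bound, a type is atypical with probability $\exp(-\Omega(Q^{1/2}))$.

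A positive total value is at least $h$, so $\sum_a\Pr(\sigma(\theta^a)>0\mid\theta_i)\le S_i/h$. The columns are independent given $\theta_i$. Counting only the profiles with a single positive column, we get $\E[W\mid\theta_i]\ge S_i(1-S_i/h)$. Since $W\le nR+1$, every typical type satisfies, for large $Q$,
\begin{align}
 \E\big[W\,I\{\text{all other types are typical}\}\mid\theta_i\big]\ge P\equiv(1-2\delta)\FB,
 \label{eq:typical}
\end{align}
where $I\{\cdot\}$ is the indicator.

Let $J_i$ initially contain all types of player $i$. While some $\theta_i\in J_i$ has $\E[W I\{\theta_{-i}\in J_{-i}\}\mid\theta_i]<P$, delete it. By \eqref{eq:typical}, no typical type is ever deleted. The sets only shrink, so at the end this conditional expectation is at least $P$ exactly for the types in $J_i$.

The mechanism charges $P$ to each player $i$ who declares a type in $J_i$. If all players do so, it also runs the mechanism of Theorem~\ref{thm:fee} with $Y\equiv1$. Otherwise there is no trade. A declaration outside $J_i$ yields utility $0$. By Theorem~\ref{thm:fee}, a declaration in $J_i$ yields expected utility at most $\E[W I\{\theta_{-i}\in J_{-i}\}\mid\theta_i]-P$, with equality if it is truthful. The mechanism is therefore BNIC and \interim{} IR. Its expected welfare is $(1-o(1))\FB$, and its expected revenue is at least $(1-o(1))nP-(n-1)\FB=(1-2n\delta-o(1))\FB$.
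\end{proof}

The proof also shows that Theorem~\ref{thm:main} relies on \interim{} IR for \emph{every} type, as the definition requires. If IP charges $P$ to all types and always trades efficiently, it has a Groves mechanism that is \exante{} WBB and violates \interim{} IR only for the rare atypical types. Letting those types stay out is almost free under BNIC. Under DSIC, every repair is subject to Lemma~\ref{lem:account}.

\subsection{Returning to Supply Chains}
\label{sec:chain}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:prior}, \ref{lem:account}, and \ref{lem:bayes}, we can fix a prior for which i)--iii) hold in the reduced model with $\varepsilon/2$ in place of $\varepsilon$. We use this prior in Definition~\ref{def:chain} and let $\Lambda$ grow.

The set of all $n-1$ trades of product $a$ has total value $\sigma(\theta^a)$. Call any nonempty set of trades that is not of this form \emph{wasteful}. Each maximal run of consecutive trades of a product costs $\Lambda$ if it starts at the producer and $2\Lambda$ otherwise, while the buyer gains $\Lambda$ at most once. Hence a wasteful set has total value at most $C-\Lambda$, where $C$ does not depend on $\Lambda$. For large $\Lambda$, the optimal welfare is the same as in the reduced model, which gives i). A mechanism of the reduced model carries over if the buyer pays an additional $\Lambda$, and the producer receives it, whenever a product is selected. This gives iii).

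Suppose that ii) fails for a sequence of mechanisms with $\Lambda\to\infty$. The rule $Y\equiv1$ has $A_\mu(Y)=1\ge\wel$ and $B_\mu(Y)=1-n$, so each of these mechanisms has $\rev>1-n$. By IR, $\wel\ge\rev>1-n$. Every profile has positive probability, so the probability of a wasteful set tends to $0$ at every profile.

The difference between two types of a player is bounded independently of $\Lambda$. By DSIC, so are the normalized utilities \eqref{eq:normalize}. Along a subsequence, these utilities and the probabilities of delivering each product converge. The limit satisfies \eqref{eq:ic} and gives utility $0$ to the minimal types, so it is a DSIC and \expost{} IR mechanism of the reduced model. Wasteful sets have negative value, and $\E[u_i]\ge\E[\tilde u_i]$ as before. The two shares of the limit are therefore at least the upper limits of the shares along the subsequence. The fee rule that the reduced model provides for the limit then satisfies ii) for all late members of the subsequence, a contradiction.
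\end{proof}

Theorems~\ref{thm:fee} and \ref{thm:main} together determine the worst case. Formally,
\begin{corollary}
Let $n\ge2$, and let $\mu$ be a distribution on finitely many positive rationals. Then
\begin{align}
 \lim_{\varepsilon\downarrow0}\ \inf\{\OPT(\calT):\|\mu_\calT-\mu\|_1\le\varepsilon\}=\Val_n(\mu).
\end{align}
This holds both when $\calT$ ranges over all trading networks with $n$ players, finite type spaces, and arbitrary priors, and when it ranges over the i.i.d.\ supply chains with $n$ players.
\label{cor:minimax}
\end{corollary}
\begin{proof}
Let $Y^\circ$ be the fixed fee at the largest support point of $\mu$, and let $b>0$ be the mass of that point. Then $B_\mu(Y^\circ)=b$. Assume $\varepsilon\le b/n$.

Consider a DSIC, \interim{} IR, and \exante{} WBB mechanism for the chain in Theorem~\ref{thm:main}. Its fee rule has $B_\mu(Y)\ge-\varepsilon$. Mixing in $Y^\circ$ with weight $\varepsilon/b$ makes this rule feasible in \eqref{eq:val} and lowers $A_\mu$ by at most $\varepsilon/b$. Hence $\OPT(\calT)\le\Val_n(\mu)+\varepsilon/b+\varepsilon$.

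Conversely, let $\calT$ be any network with $\|\mu_\calT-\mu\|_1\le\varepsilon$. Replacing $\mu$ by $\mu_\calT$ changes $A$ by at most $\varepsilon$ and $B$ by at most $n\varepsilon$. Take an optimal rule for $\mu$ and mix in $Y^\circ$ with weight $n\varepsilon/b$. The result is feasible for $\mu_\calT$, so Theorem~\ref{thm:fee} gives $\OPT(\calT)\ge\Val_n(\mu)-n\varepsilon/b-\varepsilon$.
\end{proof}

\section{Computing the Guarantee}
\label{sec:compute}

We now ask how small $\Val_n(\mu)$ can be when the largest opportunity is at most $H$ times the smallest. For $H>1$, let
\begin{align}
 \Psi(\beta)\equiv1+(1+\beta)\int_1^Hs^{\beta-1}ds,
 \qquad
 \gamma_n(H)\equiv\inf_{-1\le\beta<n-1}\frac{n}{(n-1-\beta)\,\Psi(\beta)}.
\end{align}

\begin{theorem}
The infimum of $\Val_n(\mu)$ over finitely supported distributions on $[1,H]$ is $\gamma_n(H)$, and it is approached by distributions with rational support. For fixed $n\ge2$ and $H\to\infty$,
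\begin{align}
 \gamma_n(H)\sim\frac{e\,(n-1)\ln H}{H^{n-1}}.
\end{align}
\label{thm:range}
\end{theorem}
\begin{proof}
Let $G(s)\equiv\sum_{w\ge s}\mu(w)/w$ and $T(s)\equiv\int_s^\infty G$. Then $T(H)=0$ and $G(1)+T(1)=1$. The fixed fee $s$ has $A_\mu=sG(s)+T(s)$ and $B_\mu=sG(s)-(n-1)T(s)$. Attach a multiplier $\lambda\ge0$ to the constraint in \eqref{eq:val}, and put $\beta=n\lambda/(1+\lambda)-1$. Linear programming duality gives
\begin{align}
 \Val_n(\mu)=\min_{-1\le\beta<n-1}\frac{n\,L_\beta}{n-1-\beta},
 \quad\text{where }L_\beta\equiv\sup_{s\ge1}\big(sG(s)-\beta T(s)\big).
 \label{eq:dual}
\end{align}
Almost everywhere on $[1,H]$, we have $-(s^\beta T(s))'=s^{\beta-1}(sG(s)-\beta T(s))\le L_\beta s^{\beta-1}$. Integrating gives $T(1)\le L_\beta\int_1^Hs^{\beta-1}ds$. Therefore
\begin{align*}
 1=G(1)+T(1)\le L_\beta+(1+\beta)T(1)\le L_\beta\Psi(\beta),
\end{align*}
and \eqref{eq:dual} yields $\Val_n(\mu)\ge\gamma_n(H)$.

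For the converse, fix $\beta$ and take the measure on $[1,H]$ whose tail is $G(s)=H^\beta s^{-\beta-1}/\Psi(\beta)$. It satisfies $sG(s)-\beta T(s)=1/\Psi(\beta)$ throughout $[1,H]$, and $G(1)+T(1)=1$. Round this measure down to a fine rational grid that contains $1$. The tail does not increase, and $T$ changes uniformly little. Weighting the rounded measure by $w$ and normalizing gives a distribution $\mu$ whose $L_\beta$ exceeds $1/\Psi(\beta)$ by at most an arbitrarily small amount. By \eqref{eq:dual}, the infimum is at most $\gamma_n(H)$.

Finally, write $\beta=n-1-\eta$, so that $1/\gamma_n(H)=\sup_\eta\eta\Psi(\beta)/n$. For fixed $\eta_0\in(0,1)$, the values $\eta\ge\eta_0$ contribute at most a constant times $H^{n-1-\eta_0}$. For $\eta<\eta_0$, we have $\Psi(\beta)\sim(1+1/\beta)H^\beta$ uniformly, and $1+1/\beta$ is close to $n/(n-1)$ when $\eta_0$ is small. The asymptotics follow because $\eta H^{-\eta}$ has maximum $1/(e\ln H)$, attained at $\eta=1/\ln H$.
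\end{proof}

Since $\gamma_n(H)$ tends to zero, the gap between the two notions of incentive compatibility is as large as it can be. Formally,
\begin{corollary}
For every $n\ge2$ and $\varepsilon\in(0,1)$, there is an i.i.d.\ supply chain with $n$ players with the following two properties. Every DSIC, \interim{} IR, and \exante{} WBB mechanism has $\rev\le\wel\le\varepsilon$. Some BNIC, \interim{} IR, and \exante{} WBB mechanism has $\wel\ge\rev\ge1-\varepsilon$.
\label{cor:gap}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:range}, some $\mu$ with finite rational support has $\Val_n(\mu)<\varepsilon/2$. Apply Theorem~\ref{thm:main} with a sufficiently small error, and bound $\OPT$ as in the proof of Corollary~\ref{cor:minimax}. In both cases, IR gives $\rev\le\wel$.
\end{proof}
For $n=2$, this network consists of one additive seller and one unit-demand buyer.

\section{Learning Mechanisms}
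\label{sec:learn}

\citet{osogami2022} shrink the input of their learned pivot rules to a short list of features. By Corollary~\ref{cor:minimax}, the single feature $W$ suffices for the worst-case guarantee. Learning then reduces to estimating a distribution on the line.

Suppose that $W\le H$ surely and that IP has $N$ independent samples of $W$. For $\eta\in(0,1)$, let $\alpha\equiv H\sqrt{\ln(2/\eta)/(2N)}$. IP chooses a lottery of fees in $[0,H]\cup\{\infty\}$ that maximizes the empirical welfare subject to an empirical revenue of at least $-(n-1)\alpha$. As in Section~\ref{sec:fee}, only the sample values and $\infty$ are needed as fees.

\begin{theorem}
The learned mechanism is always DSIC and \expost{} IR. With probability at least $1-\eta$, its expected welfare is at least $\Val_n(\mu_\calT)\,\FB-2\alpha$, and its expected deficit is at most $2(n-1)\alpha$.
\label{thm:learn}
\end{theorem}
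\begin{proof}
The first claim follows from Theorem~\ref{thm:fee}. Let $G(s)\equiv\Pr(W\ge s)$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart1990}, the empirical version of $G$ is uniformly within $\alpha/H$ of $G$ with probability at least $1-\eta$. A fee $s\le H$ has expected welfare $sG(s)+\int_s^HG$ and expected revenue $sG(s)-(n-1)\int_s^HG$. On that event, the welfare of every lottery is thus estimated within $\alpha$, and its revenue within $(n-1)\alpha$. In particular, an optimal lottery for \eqref{eq:val} is empirically feasible, and both bounds follow.
\end{proof}

\section{Conclusion}

Given the number of firms and the size distribution of welfare, a Groves mechanism with at most two fees has the best worst-case guarantee under DSIC, \interim{} IR, and \exante{} WBB, in the sense of Corollary~\ref{cor:minimax}. Independent values and full substitutability do not improve this guarantee, although they allow almost full efficiency under BNIC on the same hard instances.

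This is a worst-case statement, and a mechanism tailored to a particular prior can do much better. Our instances have rare profitable trade and an enormous number of products, and they use DSIC and IR at every type, however unlikely. We have not determined how fast the guarantee for independent values decays with the number of products. The proof also needs many alternative trades between the same firms. It does not settle whether a constant share is attainable under DSIC in assignment markets, where both sides are multidimensional but each pair of firms has at most one trade.

\begin{thebibliography}{99}

\bibitem[Armstrong(1999)]{armstrong1999}
M.~Armstrong. Price discrimination by a many-product firm. \emph{Review of Economic Studies}, 66, 1999.

\bibitem[Babaioff et~al.(2026)]{babaioff2026}
M.~Babaioff, N.~Nisan, and A.~Shaulker. The power and limits of money burning in bilateral trade. arXiv:2611.05505, 2026.

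\bibitem[Bei et~al.(2026)]{bei2026}
X.~Bei, B.~Li, W.~Wu, and S.~Zhou. Second-best gains from trade in matching markets. arXiv:2609.18724, 2026.

\bibitem[Bergemann et~al.(2026)]{bergemann2026}
D.~Bergemann, Y.~Cai, K.~Wang, J.~Wu, and R.~Xu. Second-best trade is half efficient in multidimensional markets. arXiv:2611.14489, 2026.

\bibitem[Blumrosen and Dobzinski(2021)]{blumrosen2021}
L.~Blumrosen and S.~Dobzinski. (Almost) efficient mechanisms for bilateral trading. \emph{Games and Economic Behavior}, 130, 2021.

\bibitem[Blumrosen and Mizrahi(2016)]{blumrosen2016}
L.~Blumrosen and Y.~Mizrahi. Approximating gains-from-trade in bilateral trading. In \emph{WINE}, 2016.

\bibitem[Cai et~al.(2016)]{cai2016}
Y.~Cai, N.~R. Devanur, and S.~M. Weinberg. A duality based unified approach to Bayesian mechanism design. In \emph{STOC}, 2016.

\bibitem[Cai et~al.(2021)]{cai2021}
Y.~Cai, K.~Goldner, S.~Ma, and M.~Zhao. On multi-dimensional gains from trade maximization. In \emph{SODA}, 2021.

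\bibitem[Deng et~al.(2022)]{deng2022}
Y.~Deng, J.~Mao, B.~Sivan, and K.~Wang. Approximately efficient bilateral trade. In \emph{STOC}, 2022.

\bibitem[Dobzinski and Shaulker(2024)]{dobzinski2024}
S.~Dobzinski and A.~Shaulker. Bilateral trade with correlated values. In \emph{STOC}, 2024.

\bibitem[Gershkov et~al.(2013)]{gershkov2013}
A.~Gershkov, J.~K. Goeree, A.~Kushnir, B.~Moldovanu, and X.~Shi. On the equivalence of Bayesian and dominant strategy implementation. \emph{Econometrica}, 81, 2013.

\bibitem[Hatfield et~al.(2013)]{hatfield2013}
J.~W. Hatfield, S.~D. Kominers, A.~Nichifor, M.~Ostrovsky, and A.~Westkamp. Stability and competitive equilibrium in trading networks. \emph{Journal of Political Economy}, 121, 2013.

\bibitem[Jackson and Sonnenschein(2007)]{jackson2007}
M.~O. Jackson and H.~F. Sonnenschein. Overcoming incentive constraints by linking decisions. \emph{Econometrica}, 75, 2007.

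\bibitem[Jehiel et~al.(2006)]{jehiel2006}
P.~Jehiel, M.~Meyer-ter-Vehn, B.~Moldovanu, and W.~R. Zame. The limits of ex post implementation. \emph{Econometrica}, 74, 2006.

\bibitem[John(1938)]{john1938}
F.~John. The ultrahyperbolic differential equation with four independent variables. \emph{Duke Mathematical Journal}, 4, 1938.

\bibitem[Liu et~al.(2026)]{liu2026}
Z.~Liu, Y.~Qin, Z.~Ren, and Z.~Wang. Second-best bilateral trade is $1/2$ efficient. arXiv:2606.03849, 2026.

\bibitem[Massart(1990)]{massart1990}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18, 1990.

\bibitem[Myerson and Satterthwaite(1983)]{myerson1983}
R.~B. Myerson and M.~A. Satterthwaite. Efficient mechanisms for bilateral trading. \emph{Journal of Economic Theory}, 29, 1983.

\bibitem[Osogami et~al.(2022)]{osogami2022}
T.~Osogami, S.~Wasserkrug, and E.~S. Shamash. Mechanism learning for trading networks. arXiv:2208.09222, 2022.

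\bibitem[Roberts(1979)]{roberts1979}
K.~Roberts. The characterization of implementable choice rules. In J.-J. Laffont, editor, \emph{Aggregation and Revelation of Preferences}. North-Holland, 1979.

\bibitem[Rubinstein et~al.(2026)]{rubinstein2026}
Rubinstein, Tan, and Zhou, 2026. As described in Section~2 of \citet{bergemann2026}.

\bibitem[Tatur(2005)]{tatur2005}
T.~Tatur. On the trade off between deficit and inefficiency and the double auction with a fixed transaction fee. \emph{Econometrica}, 73, 2005.

\bibitem[Yao(2015)]{yao2015}
A.~C.-C. Yao. An $n$-to-$1$ bidder reduction for multi-item auctions and its applications. In \emph{SODA}, 2015.

\bibitem[Yao(2017)]{yao2017}
A.~C.-C. Yao. Dominant-strategy versus Bayesian multi-item auctions: Maximum revenue determination and comparison. In \emph{EC}, 2017.

\bibitem[Yenmez(2026)]{yenmez2026}
M.~B. Yenmez. Self-financing efficient trade in networks. arXiv:2612.36011, 2026.

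\bibitem[Yin(2026)]{yin2026}
Z.~Yin. Optimal multi-item auctions and the cost of dominant strategies. arXiv:2612.20462, 2026.

\end{thebibliography}

\end{document}
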